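# Necessary and sufficient condition for the total variation approximation of nearest neighbour density estimators at almost every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berlinet and Servien determined when the nearest neighbour density estimator on $\mathbb R^d$ has a limit distribution at a point of positive density, assuming only a second order expansion of the small ball probability. For regularity index 2, their theorem allows the number $k_n$ of neighbours to reach order $n^{4/(d+4)}$. We determine how far this approximation holds in total variation, when $k_n\to\infty$ and $k_n/n\to0$. The joint law of the estimators with $1,\dots,k_n$ neighbours approaches that of the homogeneous Poisson model, at almost every point of index 2 of every locally square integrable density, if and only if
$$k_n=O\big(n^{4(d-1)/(d^2+5d-4)}\big).$$
We also find the exact exponent under Sobolev smoothness $0\le s<2$, and show that no sequence works for all integrable densities. For the single estimator, convergence to the Gaussian limit implies convergence in total variation at almost every point of positive density when $d\ge2$. On the line, for every nondecreasing $(k_n)$, we construct a density with index 2 almost everywhere on its positivity set for which convergence in total variation fails almost everywhere on that set.

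**Keywords:** Nearest neighbour estimator; regularity index; total variation; Poisson approximation; spherical means.

**AMS Subject Classification:** 62G07; 62G30; 42B25

## 1. Introduction

The nearest neighbour density estimator goes back to Loftsgaarden and Quesenberry [11], and its asymptotic normality for smooth densities to Moore and Yackel [12]. Berlinet and Levallois [2] replaced smoothness by a rate of convergence for the averages of the density over small balls. Using the regularity index of Beirlant, Berlinet and Biau [1], Berlinet and Servien [3] then found the exact condition on $k_n$ for a limit distribution to exist. These results concern one estimator and weak convergence. A rule that selects the number of neighbours from the data uses many neighbour distances at once, as does the Poisson likelihood of Levina and Bickel [10]. To treat all such statistics as if the density were locally constant, one needs an approximation of the joint law in total variation.

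Such approximations are classical for order statistics: see Reiss [14], Falk and Marohn [9], Falk, Hüsler and Reiss [8], and Falk [7] for a single intermediate order statistic. Their hypotheses bear on the density of the variable being ordered, which here is the distance to the point of estimation. They therefore require control of averages over *spheres*, whereas the regularity index controls only averages over *balls*. Bugni, Canay and Kim [5] recently obtained total variation bounds for the responses attached to the neighbours, under a pointwise Lipschitz condition on the design density. To our knowledge, no total variation result was available under the hypothesis of [3].

We show that, at almost every point, balls control spheres to a precise and limited extent. Section 2 gives the resulting necessary and sufficient condition on $k_n$ for square integrable and Sobolev densities. Its exponent is strictly smaller than the exponent for weak convergence. Section 3 constructs an example showing what fails without square integrability, and what fails on the line even for a single estimator.

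## 2. Definitions and results

Let $X_1,X_2,\dots$ be independent with law $\mu$ and Borel density $f$ on Euclidean $\mathbb R^d$. Write $\lambda$ for Lebesgue measure, $B(x,\delta)$ for the open ball and $V_d=\lambda(B(0,1))$. "Almost every" refers to $\lambda$ unless stated otherwise. Let $R_1\le\dots\le R_n$ be the ordered distances from $x$ to $X_1,\dots,X_n$, and put
$$f_{n,j}(x)=\frac{j}{nV_dR_j^d},\qquad T_n(x)=\sqrt{k_n}\,\frac{f_{n,k_n}(x)-f(x)}{f(x)}.$$
Throughout, the integers $1\le k_n\le n$ satisfy
$$k_n\to\infty,\qquad k_n/n\to0.\tag{1}$$

We call $x$ *$\alpha$-regular* if $f(x)>0$ and, as $\delta\to0$,
$$\frac{\mu(B(x,\delta))}{V_d\delta^d}=f(x)+O(\delta^\alpha).\tag{2}$$
This is the condition of [2] with a power modulus. We say that $x$ *has index $\alpha$* if $f(x)>0$ and
$$\frac{\mu(B(x,\delta))}{V_d\delta^d}=f(x)+C_x\delta^\alpha+o(\delta^\alpha),\qquad C_x\ne0.\tag{3}$$

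Let $Y_1<Y_2<\dots$ be the points of a unit rate Poisson process on $(0,\infty)$. If the sample were replaced by a homogeneous Poisson process of intensity $nf(x)$, the ratios $f_{n,j}(x)/f(x)$ would be jointly distributed as the $j/Y_j$. The error of this approximation is
$$D_n(x)=d_{TV}\Big(\big(f_{n,j}(x)/f(x)\big)_{j\le k_n},\ (j/Y_j)_{j\le k_n}\Big),$$
where $d_{TV}\in[0,1]$ is the total variation distance between the laws.

### 2.1. Known conditions of convergence

**Theorem 2.1** (Berlinet and Servien [3]): *Assume (1) and let $x$ have index $\alpha$. Then $T_n(x)$ has a limit distribution exactly when $k_n/n^{2\alpha/(2\alpha+d)}$ has a finite limit. That distribution is $\mathcal N(m,1)$, with $m=0$ exactly when the limit is zero.*

If $f$ is positive and $C^2$ near $x$, the classical approach [8, 14] gives $D_n(x)\to0$ for $k_n=o(n^{4/(d+4)})$; this also follows from Lemma 2.5 below. For smooth densities with index 2, the joint approximation in total variation thus covers the whole centred range of Theorem 2.1.

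### 2.2. Main results

For $0\le s<\alpha\le2$, set
$$\gamma=\frac{2\alpha(d-1)+4s(\alpha+1)}{d+1+2s},\qquad \beta=\frac{\gamma}{\gamma+d}.$$
Let $H^s$ be the $L^2$ Sobolev space, with $H^0=L^2$, and let $\mathcal C=(0,1)^d$.

**Theorem 2.2:** *Let $d\ge1$ and $0\le s<\alpha\le2$, and assume (1).*

*(i) Suppose that $k_n=O(n^\beta)$. If $U$ is open and $f\in H^s_{\rm loc}(U)$, then $D_n(x)\to0$ at almost every $\alpha$-regular point of $U$.*

*(ii) Suppose that $k_n/n^\beta$ is unbounded. Then there are a density $f$ on $\mathcal C$ and a subsequence $(n_j)$ such that:*

- *$f$ is continuous on $\mathcal C$, satisfies $1/2\le f\le2$ there, and belongs to $H^s_{\rm loc}(\mathcal C)$;*
- *almost every point of $\mathcal C$ is $\alpha$-regular, and has index 2 if $\alpha=2$;*
- *$D_{n_j}(x)\to1$ for almost every $x\in\mathcal C$.*

For $\alpha=2$ and $s=0$ we get $\beta=4(d-1)/(d^2+5d-4)$, which compares with Theorem 2.1 as follows.

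| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Weak convergence of $T_n$ | $4/5$ | $2/3$ | $4/7$ | $1/2$ | $4/9$ |
| Joint law in total variation | $0$ | $2/5$ | $2/5$ | $3/8$ | $8/23$ |

The integrability assumption in (i) cannot be dropped, however slowly $k_n$ grows.

**Theorem 2.3:** *For every $d\ge1$ and every sequence satisfying (1), there is a density on $\mathcal C$ such that $\mu$-almost every $x$ has index 2 and satisfies $\limsup_nD_n(x)=1$.*

For the single statistic $T_n(x)$, the line differs from all higher dimensions.

**Theorem 2.4:** *Assume (1).*

*(i) Let $d\ge2$ and let $f$ be any density. For $\mu$-almost every $x$, if $T_n(x)$ converges in distribution to some $\mathcal N(m,1)$, then it converges in total variation.*

*(ii) Let $d=1$ and let $(k_n)$ be nondecreasing. There is a density on $(0,1)$ such that $\mu$-almost every $x$ has index 2 and satisfies*
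$$\limsup_{n\to\infty}\ \inf_{m\in\mathbb R}d_{TV}\big(T_n(x),\mathcal N(m,1)\big)=1.$$

### 2.3. Proofs

Theorem 2.2 follows from Lemmas 2.6 and 2.8. Theorem 2.4(i) is proved at the end of this section, and Theorems 2.3 and 2.4(ii) in Section 3.

Put $b=2(\alpha-s)/(d+1+2s)>0$. Direct calculation gives
$$\gamma=2(\alpha-b)=b(d-1)+2s(1+b).\tag{4}$$
In both halves of the proof, the critical oscillations at distance $r$ from $x$ have wavelength of order $r^{1+b}$.

Let $Sg(x,t)$ denote the mean of $g$ over the sphere of centre $x$ and radius $t$. Define
$$J_x(\rho)=dV_d\int_0^\rho\Big(\sqrt{Sf(x,t)}-\sqrt{f(x)}\Big)^2t^{d-1}dt,\qquad \rho_n(c)=\Big(\frac{ck_n}{nV_df(x)}\Big)^{1/d}.$$
The first lemma is a standard Poisson comparison.

**Lemma 2.5:** *Under (1), at an $\alpha$-regular point $x$,*
$$1-e^{-nJ_x(\rho_n(1/2))/2}-o(1)\le D_n(x)\le\sqrt{nJ_x(\rho_n(2))}+o(1).$$

**Proof:** Let $\xi_n$ be the point process of the distances $\|X_i-x\|$, $i\le n$. Let $\pi_n$ be a Poisson process on $(0,\infty)$ with intensity $nf(x)dV_dt^{d-1}$. By a bijective change of variables, $D_n(x)$ is the total variation distance between the vectors of their first $k_n$ points.

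Restrict both processes to $[0,\rho]$, where $\rho=\rho_n(c)$. We use two facts from Reiss [15].

- The binomial law with parameters $(n,p)$ is within $p$ of the Poisson law of the same mean. Hence the restricted $\xi_n$ is within $\mu(B(x,\rho))=o(1)$ of a Poisson process with intensity $nSf(x,t)dV_dt^{d-1}$.
- Poisson processes with integrable intensities $u,v$ have Hellinger affinity $a=\exp(-\frac12\int(\sqrt u-\sqrt v)^2)$, and $1-a\le d_{TV}\le\sqrt{1-a^2}$.

Up to $o(1)$, the distance between the restrictions therefore lies between $1-e^{-nJ_x(\rho)/2}$ and $\sqrt{nJ_x(\rho)}$.

The number of points in either restriction has mean $(c+o(1))k_n$ and variance at most its mean. For $c=2$, with probability tending to one, the restriction determines the first $k_n$ points. For $c=1/2$, with probability tending to one, the first $k_n$ points determine the restriction. This gives the two inequalities. $\square$

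The next proof uses the gain of $(d-1)/2$ derivatives under spherical averaging, which underlies Stein's maximal theorem [16]. This gain controls the rapid oscillations of $Sf(x,\cdot)$, while (2) controls the slow ones.

**Lemma 2.6: Sufficient condition.** *Part (i) of Theorem 2.2 holds.*

**Proof:** Since $k_n\to\infty$ and $k_n=O(n^\beta)$, we have $\gamma>0$, so $e:=d-1+2s>0$. Let $\chi\in C_c^\infty(U)$ equal 1 on an open ball $U'$, and put $g=\chi f\in H^s(\mathbb R^d)$. It suffices to treat almost every $\alpha$-regular $x\in U'$.

Choose an integer $M>e/2$ and a function $\eta\in C_c^\infty(-\frac12,\frac12)$ with integral 1 and vanishing moments of orders $1,\dots,M-1$. Fix an integer $N\ge1$. Let $r$ run through those numbers $2^{-i}$ for which $w:=Nr^{1+b}\le r$. For $t\in[r,2r]$, define
$$\widetilde S_r(x,t)=\int Sg(x,t-wv)\,\eta(v)\,dv.$$

*Rapid oscillations.* The operator $g\mapsto Sg(\cdot,t)$ has Fourier multiplier $\Phi(t\|\xi\|)$. The usual Bessel estimates give $|\Phi^{(l)}(u)|\le C_lu^{-(d-1)/2}$ for all $u>0$ and $l\ge0$. By Taylor's formula, the multiplier of $g\mapsto Sg(\cdot,t)-\widetilde S_r(\cdot,t)$ is bounded by
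$$C(r\|\xi\|)^{-(d-1)/2}\min(1,w\|\xi\|)^M.$$
Put
$$\mathcal E_r(x)=\frac1r\int_r^{2r}|Sg(x,t)-\widetilde S_r(x,t)|^2dt.$$
By (4), $r^\gamma=N^{-e}(w/r)^{d-1}w^{2s}$. Plancherel's theorem then yields
$$\sum_r r^{-\gamma}\int\mathcal E_r(x)\,dx\le CN^e\int|\hat g(\xi)|^2\|\xi\|^{2s}\sum_r\frac{\min(1,w\|\xi\|)^{2M}}{(w\|\xi\|)^{e}}\,d\xi.$$
The values of $w$ form a geometric sequence and $0<e<2M$. The inner sum is thus bounded uniformly in $\xi$, and the right side is finite. Consequently, for almost every $x$ and every $N$,
$$\mathcal E_r(x)=o(r^\gamma).\tag{5}$$

*Slow oscillations.* Let $x\in U'$ be $\alpha$-regular. The function $E(u)=\mu(B(x,u))-f(x)V_du^d$ is locally absolutely continuous and is $O(u^{d+\alpha})$. For almost every small $u$, its derivative is $dV_du^{d-1}(Sg(x,u)-f(x))$. Integration by parts gives, for small $r$,
$$\widetilde S_r(x,t)-f(x)=-\int E(u)\,\frac{\partial}{\partial u}\left[\frac{\eta((t-u)/w)}{w\,dV_du^{d-1}}\right]du.$$
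The derivative in the integrand is $O(w^{-2}r^{1-d})$. It is supported in an interval of length $w$ contained in $[r/2,5r/2]$. Hence
$$|\widetilde S_r(x,t)-f(x)|\le C(x)\frac{r^{\alpha+1}}{w}=\frac{C(x)}N\,r^{\gamma/2},\tag{6}$$
with $C(x)$ independent of $N$.

Combine (5) and (6), let $r\to0$, and then let $N\to\infty$. We obtain
$$\frac1r\int_r^{2r}(Sf(x,t)-f(x))^2dt=o(r^\gamma).$$
Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, summation over dyadic intervals gives $J_x(\rho)=o(\rho^{d+\gamma})$. Finally, $n\rho_n(2)^{d+\gamma}$ is a constant multiple of $(k_n/n^\beta)^{1+\gamma/d}$, which is bounded. Lemma 2.5 gives $D_n(x)\to0$. $\square$

For the converse we use spherical waves supported in small, well separated balls. Fix $\psi\in C_c^\infty(\frac12,1)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac23,\frac56]$. For $0<\varepsilon<1/8$ and $\omega\ge1$, put
$$W(y)=\psi(\|y\|/\varepsilon)\cos(\omega\|y\|),\qquad G_{\varepsilon,\omega}(y)=\sum_{z\in\mathbb Z^d}W(y-z).$$
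The summands have disjoint supports, so $|G_{\varepsilon,\omega}|\le1$. Let $L_1(x)\le L_2(x)$ be the distances from $x$ to its two nearest lattice points, and set
$$\Omega_\varepsilon=\{x:\ L_1(x)\ge2\varepsilon,\ \ L_2(x)-L_1(x)\ge2\varepsilon\}.$$
This set is periodic, and $\lambda(\mathcal C\setminus\Omega_\varepsilon)\to0$ as $\varepsilon\to0$.

**Lemma 2.7:** *There are constants $K\ge1$, $c>0$ and $\omega_0\ge1$, depending only on $d,\alpha,\psi,\varepsilon$, with the following properties. For $\omega\ge\omega_0$, the derivatives of $G=G_{\varepsilon,\omega}$ of order $l\le2$ are bounded by $K\omega^l$. For every $x\in\Omega_\varepsilon$, the function $G$ vanishes on $B(x,\varepsilon)$, and*
$$\Big|\int_{B(x,\delta)}G\Big|\le K\omega^{-(d+1)/2}\delta^{d+\alpha}\quad\text{for all }\delta>0,\tag{7}$$
$$\int_0^{\sqrt d}SG(x,t)^2\,t^{d-1}dt\ge c\,\omega^{-(d-1)}.\tag{8}$$

**Proof:** Only (7) and (8) need an argument. Put $\nu=(d-1)/2$. Take any $x$ with $L=\|x\|\ge2\varepsilon$, and let $A(t)=dV_dt^{d-1}SW(x,t)$ be the surface integral of $W$. Write $t=L+\tau$. Then $A(t)=0$ unless $|\tau|<\varepsilon$. In that range we claim that
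$$A(t)=\omega^{-\nu}p(\tau)\cos\big(\omega|\tau|+\tfrac{\pi\nu}2\big)+O(\omega^{-\nu-1}),\qquad p(\tau)=\psi\Big(\frac{|\tau|}\varepsilon\Big)\Big(\frac{2\pi|\tau|t}L\Big)^{\nu},\tag{9}$$
uniformly in $L\ge2\varepsilon$ and $\tau$.

For $d=1$, (9) holds without an error term. For $d\ge2$, let $\theta$ be the angle between $y-x$ and $-x$, and let $u=\|y\|$. On the sphere, $u^2=\tau^2+2Lt(1-\cos\theta)$, and the surface element is $(2\pi^\nu/\Gamma(\nu))\,t^{d-1}\sin^{d-2}\theta\,d\theta$. Moreover,
$$\sin^2\theta=\frac{(u^2-\tau^2)Q}{t^2},\qquad Q=\Big(1+\frac\tau{2L}\Big)^2-\Big(\frac u{2L}\Big)^2.$$
Substituting $u=|\tau|+v$ gives
$$A(t)=\operatorname{Re}\Big(e^{i\omega|\tau|}\int_0^\infty v^{\nu-1}h(v)e^{i\omega v}dv\Big),\qquad h(v)=\frac{2\pi^\nu}{\Gamma(\nu)}\,\frac tL\,\psi\Big(\frac u\varepsilon\Big)\,u\,\big((u+|\tau|)Q\big)^{\nu-1},$$
with $h=0$ for $u\ge\varepsilon$. On the support of $h$ we have $\varepsilon/2\le u\le\varepsilon$ and $1/2\le Q\le2$. Each derivative of $h$ is therefore bounded uniformly in $L$ and $\tau$.

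The endpoint expansion of Fourier integrals (Erdélyi [6, Section 2.8]) states that, for $\nu>0$ and smooth $h$ on $[0,\infty)$ vanishing beyond 1,
$$\int_0^\infty v^{\nu-1}h(v)e^{i\omega v}dv=\Gamma(\nu)e^{i\pi\nu/2}h(0)\,\omega^{-\nu}+O(\omega^{-\nu-1}).$$
The implied constant depends only on $\nu$ and on bounds for finitely many derivatives of $h$. At $v=0$ we have $Q=t/L$, so $\Gamma(\nu)h(0)=p(\tau)$. This proves (9).

The functions $p$ and $p'$ are uniformly bounded, and $p$ vanishes near 0. Integrating (9) in $t$, with one integration by parts in the main term, gives $\int_{B(x,\delta)}W=O(\omega^{-\nu-1})$, uniformly in $\delta>0$ and $\|x\|\ge2\varepsilon$.

Now let $x\in\Omega_\varepsilon$. For $\delta\le\varepsilon$ the integral in (7) vanishes. For $\delta>\varepsilon$ the ball meets the supports of $O(\delta^d)$ summands of $G$, each of which contributes $O(\omega^{-\nu-1})$. Since $\delta^d\le\varepsilon^{-\alpha}\delta^{d+\alpha}$, this proves (7).

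For $t-L_1(x)\in[2\varepsilon/3,5\varepsilon/6]$, we have $t\le\sqrt d$, and the sphere meets only the summand centred at the nearest lattice point. On this interval $p\ge\varepsilon^\nu$, and the integral of the squared cosine in (9) is at least $\varepsilon/12-1/(2\omega)$. This proves (8) for large $\omega$. $\square$

**Lemma 2.8: Necessary condition.** *Part (ii) of Theorem 2.2 holds.*

**Proof:** *Construction.* Choose $\varepsilon_j$ with $\lambda(\mathcal C\setminus\Omega_{\varepsilon_j})\le2^{-j}$, and let $K_j,c_j,\omega_{0,j}$ be the constants of Lemma 2.7. Set
$$r(n)=d^{-1/2}\Big(\frac{k_n}{4nV_d}\Big)^{1/d}.$$
Then $r(n)\to0$ and, by assumption, $\limsup_n n\,r(n)^{d+\gamma}=\infty$.

Starting from $r_0=1$ and $n_0=0$, we choose $n_j$ inductively and put
$$a_j=\frac{2^{-j-2}r_{j-1}^\alpha}{K_j},\qquad r_j=r(n_j),\qquad \omega_j=r_j^{-b},\qquad w_j=r_j^{1+b},$$
$$g_j(y)=a_jw_j^s\,G_{\varepsilon_j,\omega_j}(y/r_j),\qquad F_j(y)=1+\kappa\|y\|^2+\sum_{i<j}g_i(y).$$
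The parameter $\kappa\in(0,1/(4d))$ will be fixed later. Let $B_j$ bound the operator norm of the Hessian of $F_j$, uniformly in $y$ and $\kappa$. Neither $a_j$ nor $B_j$ depends on $n_j$. We can thus choose $n_j>n_{j-1}$, independently of $\kappa$, so that $r_j<r_{j-1}$, $\omega_j\ge\omega_{0,j}$, and
$$d^{d/2}(dB_j+1)^2r_j^{2b}\le\frac{c_ja_j^2}4,\qquad n_jc_ja_j^2r_j^{d+\gamma}\ge j.\tag{10}$$

Since $\sum_ja_j\le1/4$, the $F_j$ converge uniformly to a continuous function $F$ with $3/4\le F\le3/2$ on $\mathcal C$. Put $I=\int_{\mathcal C}F$ and $f=F\mathbf 1_{\mathcal C}/I$. Then $1/2\le f\le2$ on $\mathcal C$.

For $\chi\in C_c^\infty(\mathcal C)$, interpolation gives
$$\|\chi g_j\|_{H^s}\le\|\chi g_j\|_{L^2}^{1-s/2}\|\chi g_j\|_{H^2}^{s/2}\le C_\chi a_jw_j^s(K_jw_j^{-2})^{s/2}\le C_\chi2^{-j}.$$
Hence $f\in H^s_{\rm loc}(\mathcal C)$.

*Regularity.* By periodicity, $\lambda(\mathcal C\setminus r_j\Omega_{\varepsilon_j})\le2^{d-j}$. By the Borel–Cantelli lemma, almost every $x\in\mathcal C$ belongs to $r_j\Omega_{\varepsilon_j}$ for all $j\ge j_0(x)$. Fix such an $x$. For $j\ge j_0$, the function $g_j$ vanishes near $x$, and $F_j(x)=F(x)$. Rescaling (7) and using (4), we get
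$$\Big|\int_{B(x,\delta)}g_j\Big|\le a_jK_j\,r_j^{s(1+b)+b(d+1)/2-\alpha}\,\delta^{d+\alpha}=a_jK_j\delta^{d+\alpha}\le2^{-j}\delta^{d+\alpha}.$$
Each of these integrals vanishes for small $\delta$. By dominated convergence, their sum over $j\ge j_0$ is $o(\delta^{d+\alpha})$. Taylor expansion of the smooth function $F_{j_0}$ now gives
$$\frac{\mu(B(x,\delta))}{V_d\delta^d}=f(x)+\frac{2d\kappa+\Lambda(x)}{2(d+2)I}\,\delta^2+o(\delta^\alpha),\qquad \Lambda(x)=\sum_i\Delta g_i(x),$$
where the last sum has finitely many nonzero terms. Thus $x$ is $\alpha$-regular.

The function $\Lambda$ is measurable and does not depend on $\kappa$. At most countably many of its level sets have positive measure, so we can fix $\kappa$ with $2d\kappa+\Lambda\ne0$ almost everywhere. When $\alpha=2$, almost every point then has index 2.

*Singularity.* For $j\ge j_0$ and $t\le\sqrt d\,r_j$,
$$|SF(x,t)-F(x)-Sg_j(x,t)|\le|SF_j(x,t)-F_j(x)|+\sum_{i>j}a_i\le(dB_j+1)r_j^\alpha.\tag{11}$$
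On the other hand, (8) and (4) give
$$\int_0^{\sqrt d\,r_j}Sg_j(x,t)^2\,t^{d-1}dt\ge c_ja_j^2r_j^{d+\gamma}.$$
Since $2\alpha=\gamma+2b$, the first condition in (10) shows that the same integral of the squared error in (11) is at most a quarter of this lower bound. The triangle inequality in $L^2$ and the second condition in (10) yield
$$n_j\int_0^{\sqrt d\,r_j}(SF(x,t)-F(x))^2\,t^{d-1}dt\ge j/4.$$
For large $j$ the ball $B(x,\sqrt d\,r_j)$ lies in $\mathcal C$. Because $f\le2$, we have $\sqrt d\,r_j\le\rho_{n_j}(1/2)$ and $(\sqrt{Sf}-\sqrt{f(x)})^2\ge(Sf-f(x))^2/8$. Therefore $n_jJ_x(\rho_{n_j}(1/2))\to\infty$, and Lemma 2.5 gives $D_{n_j}(x)\to1$. $\square$

**Proof of Theorem 2.4(i):** We use the spherical differentiation theorem of Stein [16] for $d\ge3$ and Bourgain [4] for $d=2$: if $g\in L^p(\mathbb R^d)$ with $p>d/(d-1)$, then $Sg(x,t)\to g(x)$ as $t\to0$, for almost every $x$. Applying it to $\min(f,N)\mathbf 1_{B(0,N)}$ for every integer $N$ gives
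$$\liminf_{t\to0}Sf(x,t)\ge f(x)\quad\text{for almost every }x.\tag{12}$$
Fix such an $x$ with $f(x)>0$.

The variable $\mu(B(x,R_{k_n}))$ has the beta law with parameters $(k_n,n-k_n+1)$. By Stirling's formula, the density $q_n$ of
$$Z_n=\frac{k_n-n\mu(B(x,R_{k_n}))}{\sqrt{k_n}}$$
converges locally uniformly to the standard normal density $\phi$. For $t>-\sqrt{k_n}$, put
$$\delta_n(t)=\rho_n\Big(\frac1{1+t/\sqrt{k_n}}\Big),\qquad z_n(t)=\frac{k_n-n\mu(B(x,\delta_n(t)))}{\sqrt{k_n}}.$$
Then $P(T_n(x)\le t)=P(Z_n\le z_n(t))$. Convergence of $T_n(x)$ to $\mathcal N(m,1)$ therefore forces $z_n(t)\to t-m$ for every $t$.

The function $z_n$ is locally absolutely continuous. Differentiating, we find that $T_n(x)$ has density
$$p_n(t)=q_n(z_n(t))\,\frac{Sf(x,\delta_n(t))}{f(x)(1+t/\sqrt{k_n})^2},\qquad t>-\sqrt{k_n}.$$
By (12), $\liminf_np_n(t)\ge\phi(t-m)$. The total variation distance equals $\int(\phi(t-m)-p_n(t))_+\,dt$, which tends to zero by dominated convergence. $\square$

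## 3. An example

The last proof also works on the line at any continuity point of positive density, so the example for Theorem 2.4(ii) must be very discontinuous. We obtain it by repeatedly concentrating a little of the mass on tiny cubes. This barely changes the measure of balls, but it confines some neighbour distances to sets of very small length. The mechanism is related to the known failure of almost everywhere convergence of translates on the line; see Parrish and Rosenblatt [13]. The same construction proves Theorem 2.3.

**Construction.** By the grid of mesh $1/M$ we mean the partition of $\mathcal C$ into $M^d$ equal cubes, boundaries being ignored. Let $u_0$ be the density on $\mathcal C$ proportional to $1+\|y\|^2$, and let $M_0=N_0=1$. Suppose that $u_{j-1}$ is a density such that $u_{j-1}/u_0$ is constant on each cube of mesh $1/M_{j-1}$. We make the following choices in order, omitting the index $j$ from $q,r,\zeta,h$.

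1. Choose an integer $q\ge2$ with $20\|u_{j-1}\|_\infty/q\le2^{-j}/N_{j-1}$.

2. For $n_j>N_{j-1}$, let $1/r$ be the least multiple of $M_{j-1}$ exceeding $(n_j/\sqrt{k_{n_j}})^{1/d}$. Then $n_jr^d\le\sqrt{k_{n_j}}$, and the ratio of the two sides tends to 1 as $n_j\to\infty$. Take $n_j$ so large that
$$n_jr^d\ge jq,\qquad r\le\frac1{jq^2},\qquad k_n\ge jq^4\ \text{ for all }n\ge r^{-1/2}.\tag{13}$$
Choose $N_j\ge n_j$ with $k_{N_j}/N_j\le r^2$.

3. Put $\zeta=r/q^2$. Let $P_j$ consist of the points of $\mathcal C$ whose first coordinate is within $2r/q$ of $r\mathbb Z$ or within $\zeta$ of $(r/q)\mathbb Z$. This set is a union of cubes of mesh $\zeta$, and it occupies at least a fraction $1/q$ of each cube of mesh $r$. Its $\zeta$-neighbourhood $P_j^+$ in $\mathcal C$ has volume at most $10/q$.

4. Refine the grid of mesh $\zeta$ to a mesh $h$ so small that the cubes met by any one sphere of radius at most 1 have total volume at most $2^{-j}\zeta^{d+2}/\|u_{j-1}\|_\infty$.

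5. Refine again to a mesh $1/M_j$ with $\sqrt d\,h^{-d}/M_j\le r^2/N_j$. In each cube $Q\subset P_j$ of mesh $h$, select one cube $Q^*$ of mesh $1/M_j$. Move all the $u_{j-1}$-mass of $Q$ to $Q^*$, distributing it proportionally to $u_0$. This defines $u_j$, which equals $u_{j-1}$ outside $P_j$.

Let $E_j$ be the union of the selected cubes, and let $\mathcal Z_j(x)=\{\|y-x\|:y\in E_j\}$. By step 5, for every $x$, the length of this set satisfies
$$|\mathcal Z_j(x)|\le r^2/N_j.\tag{14}$$
By steps 1 and 3, $\|u_j-u_{j-1}\|_1\le2^{-j}/N_{j-1}$. Hence $u_j$ converges in $L^1$ to a density $f$, and
$$N_j\|f-u_j\|_1\le2^{-j}.\tag{15}$$

**The index.** Since $\sum_j\lambda(P_j^+)<\infty$, almost every $x$ avoids all grid boundaries and lies outside $P_j^+$ for all $j\ge j_0(x)$. At these points $u_j(x)$ is eventually constant, and we take this value as $f(x)$. From now on $x$ is such a point with $f(x)>0$. This covers $\mu$-almost every point.

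Near $x$, the function $u_{j_0-1}$ is a positive multiple of $1+\|y\|^2$. The mean of $1+\|y\|^2$ over $B(x,\delta)$ is $1+\|x\|^2+d\delta^2/(d+2)$.

For $j\ge j_0$, the integral of $u_j-u_{j-1}$ over $B(x,\delta)$ vanishes when $\delta\le\zeta$. When $\zeta<\delta\le1$, only cubes of mesh $h$ cut by the sphere contribute, each by at most its $u_{j-1}$-mass. Step 4 then bounds the absolute value of the integral by $2^{-j}\delta^{d+2}$. By dominated convergence, the sum over $j\ge j_0$ is $o(\delta^{d+2})$. Thus $x$ has index 2.

**Proof of Theorem 2.3:** Let $j\ge j_0$ and let $Q$ be the cube of mesh $r$ containing $x$. The ratio $u_{j-1}/u_0$ is constant on $Q$, so $u_{j-1}\ge f(x)/(1+d)$ there. Consequently
$$\int_{Q\cap E_j}u_j=\int_{Q\cap P_j}u_{j-1}\ge\frac{f(x)r^d}{(1+d)q}.$$
The set $A_j=\{y\in B(x,\sqrt d\,r):\|y-x\|\in\mathcal Z_j(x)\}$ contains $Q\cap E_j$. By (13) and (15), $n_j\mu(A_j)\to\infty$. By (14), $n_j\lambda(A_j)\to0$. Since $A_j$ is a union of spheres centred at $x$, the triangle inequality in $L^2$ gives
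$$n_jJ_x(\sqrt d\,r)\ge\Big(\sqrt{n_j\mu(A_j)}-\sqrt{n_jf(x)\lambda(A_j)}\Big)^2\to\infty.$$
As $n_jr^d\le\sqrt{k_{n_j}}$, we have $\sqrt d\,r\le\rho_{n_j}(1/2)$ for large $j$. Lemma 2.5 gives $D_{n_j}(x)\to1$. $\square$

**Proof of Theorem 2.4(ii):** Let $d=1$ and let $j$ be large. Choose $t_1\in[2r,3r)$ with $x+t_1\in r\mathbb Z$, and then $t_0\in[t_1,t_1+r/q)$ with $x-t_0\in(r/q)\mathbb Z$. The interval $I_j=[t_0-\zeta,t_0+\zeta]$ lies in $[r,4r]$. For every $t\in I_j$, both $x+t$ and $x-t$ belong to $P_j$.

Put $p=\mu(B(x,t_0))$. For large $j$ we have $r^2\le p\le9f(x)r\le\sqrt r$. Let $n=n(j,x)$ be the first integer with $k_n/n\le p$. Then $n\le N_j$ by step 2, and $n\ge1/p\ge r^{-1/2}$. Monotonicity gives $k_n\ge k_{n-1}>(n-1)p$. Together with (13), this yields
$$np-1<k_n\le np,\qquad np\ge jq^4.$$

Since $x$ has index 2,
$$\mu(B(x,t_0\pm\zeta))-p=\pm2f(x)\zeta+O(r^3),$$
and $r^3=o(\zeta)$ by (13). For large $j$, these two differences thus have absolute value at least $f(x)\zeta\ge p/(9q^2)$. The numbers of observations in the two balls then have means on opposite sides of $k_n$, each at distance at least $np/(10q^2)$ from it. Their variances are at most $2np$. Chebyshev's inequality gives
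$$P(R_{k_n}\notin I_j)\le\frac{400q^4}{np}\le\frac{400}j.$$

By (15), the probability that some observation falls in $P_j\setminus E_j$ is at most $2^{-j}$. So $R_{k_n}\in I_j\cap\mathcal Z_j(x)$ with probability tending to one.

On $I_j$, the map sending $R_{k_n}$ to $T_n(x)$ has Lipschitz constant at most $\sqrt{N_j}/(f(x)r^2)$. By (14), $T_n(x)$ therefore lies, with probability tending to one, in a deterministic set of length at most $1/(f(x)\sqrt{N_j})$. The $\mathcal N(m,1)$ probability of this set tends to zero uniformly in $m$. Since $n(j,x)\to\infty$, the result follows. $\square$

We close with the usual rule $k_n=\lfloor\sqrt n\rfloor$. In dimensions $d\le3$, Theorem 2.1 makes $T_n(x)$ asymptotically standard normal at every point of index 2. On the line, Theorem 2.4(ii) shows that its law can nevertheless become singular to that limit along a subsequence, at $\mu$-almost every point.

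For the joint law, Theorem 2.2 with $\alpha=2$ requires $\gamma\ge d$. The rule therefore gives $D_n(x)\to0$, at almost every point of index 2 of every $H^s_{\rm loc}$ density, exactly when $s\ge1/5$ for $d=1$, $s\ge1/4$ for $d=2$, and $s\ge2/3$ for $d=3$. We have not determined the sharp exponent for densities that are only in $L^p$, $1<p<2$, when $d\ge2$.
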